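# Sharp Error Bounds on All Horizons for Discrete Time Nonlinear Filters Built From State Process Approximations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the filter obtained when an arbitrary compactly supported state process, observed in conditionally Gaussian noise, is replaced by an approximation. Kalogerias and Petropulu proved that this filter converges to the Minimum Mean Squared Error (MMSE) filter on each fixed horizon. We determine its worst case error, up to constant factors, for all horizons and accuracies. Over $n$ steps, and at mean square accuracy $\varepsilon^2$, the time averaged excess mean squared error has order $\varepsilon^2\Psi(\min\{n,\varepsilon^{-2}\})$, where the function $\Psi$ is defined by a single use of the sensor. The upper bound needs no additional assumption. The lower bound holds for every nonconstant time invariant sensor on a cube, and for every estimator that knows only the law of the uniformly quantized state. Consequently, the time averaged error vanishes uniformly over all horizons, for all state processes, exactly when mixtures of the observation densities are identifiable. We compute $\Psi$ for several sensors. In particular, one corner in the observation function changes the infinite horizon rate from nearly $\varepsilon^2$ to logarithmic.

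**Keywords.** Approximate Nonlinear Filtering, Infinite Horizon, Quantization, Minimax Rates, Identifiability, Hellinger Distance.

## 1 Introduction

A nonlinear filter estimates a hidden process, the state, from present and past noisy measurements. The MMSE filter is a conditional expectation, and it can seldom be computed exactly. A standard remedy is to replace the state by a simpler process, such as a quantized version, and to apply the Bayes formula of the simpler model to the actual measurements.

Kalogerias and Petropulu [1, Theorem 3] justified this procedure for an arbitrary state process with values in a compact set. Their measurements are conditionally Gaussian, with mean and covariance that are Lipschitz in the state. If the approximations converge in probability, then, for fixed $T$, the filters converge uniformly over $t\le T$ and over an event of high probability. The result was applied to grid based filters in [2]. The horizon is fixed before the limit is taken, and the constant in the proof grows like $\exp(cT\log T)$. This leaves open how the error really depends on the horizon, and whether one approximation can be used indefinitely.

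In this paper, we answer both questions for arbitrary state processes. We associate with the sensor a function $\Psi$, with $1\le\Psi(s)\le1+Cs$, and show that the worst case time averaged error over $n$ steps has order
$$\varepsilon^2\,\Psi\big(\min\{n,\varepsilon^{-2}\}\big)$$
(Theorem 1). The upper bound implies the theorem of [1]. The lower bound shows that no other use of the approximate model does better in the worst case. We then give a necessary and sufficient condition for convergence on the infinite horizon. Under that condition, the time averaged error of the quantized filter also tends to zero uniformly on one event of probability close to one, which depends on neither the horizon nor the resolution (Theorem 2). Theorems 3 and 4 give explicit rates.

The wireless channel estimation problem that motivates [1] illustrates the condition. Suppose that the state consists of a path loss exponent and a shadowing power. With one receiver, there is a state process whose quantized filters fail on the infinite horizon at every resolution. With two receivers, the time averaged absolute error is $O(\varepsilon\log^4(1/\varepsilon))$ for every state process and every horizon.

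Earlier quantitative results mostly rely on the dynamics of the state. The quantization bounds of [3, 4] concern Markov states on a finite horizon. Time uniform bounds are known under mixing or contraction conditions [5, 6], and time average consistency is known for ergodic Markov states [7, 8]. The principle that informative observations can replace such conditions comes from the study of incorrectly initialized filters [9, 10, 11].

The closest result to ours that we know is [12, Theorem III.4]. For finite alphabets and an invertible channel, it bounds the average excess loss of a mismatched filter by the square root of a normalized relative entropy. Lemma 3 below uses the same chain rule argument, together with the familiar bound of output entropy by a transport cost (see [13]). Comparing the regret of a posterior mean with a Hellinger distance is standard in empirical Bayes theory, and for the linear sensor we use the sharp inequality of Chen and Wu [14]. Our main contribution is the two sided characterization for general sensors and all horizons. It needs two further arguments: a martingale estimate for $n<\varepsilon^{-2}$, where the chain rule bound is not sharp, and a construction that turns any difficult pair of priors into a difficult state process.

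Section 2 introduces the model and the function $\Psi$. Section 3 states the results. Section 4 proves Theorems 1 and 2, and Section 5 concludes. The computations for specific sensors are in the Appendix.

*Notation:* The Euclidean norm is $\|\cdot\|$, the Lebesgue space norms are $\|\cdot\|_1$ and $\|\cdot\|_2$, and $a\wedge b=\min\{a,b\}$. Sums over $t$ run from $0$ to $n-1$. Positive constants $c,C$ may change from line to line. They depend only on the state space and the observation model, never on the state process, the horizon or the approximation. We write $f\asymp g$ if $cg\le f\le Cg$.

## 2 System Model & Technical Preliminaries

### 2.1 Hidden Model: Definitions & Assumptions

Let $\mathcal Z\subset\mathbb R^M$ be compact, with diameter $\Delta>0$. On a probability space $(\Omega,\mathscr F,\mathcal P)$, the state $X_t$ and its approximation $X_t^{\mathtt A}$, of resolution $\mathtt A\in\{1,2,\dots\}$, are arbitrary $\mathcal Z$-valued processes. The observations are
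$$\mathbf y_t=\boldsymbol\mu_t(X_t)+\sqrt{\mathbf C_t(X_t)}\,\mathbf w_t\in\mathbb R^N,\qquad t=0,1,\dots,$$
where $\mathbf w_t$ is standard Gaussian white noise, independent of $(X,X^{\mathtt A})$. Let $\mathscr Y_t=\sigma\{\mathbf y_0,\dots,\mathbf y_t\}$, with $\mathscr Y_{-1}$ trivial. We take the following assumptions from [1].

**Assumption 1 (Boundedness).** For all $t$ and $x$, $\|\boldsymbol\mu_t(x)\|\le\mu_{sup}$ and $\lambda_{inf}\mathbf I\preceq\mathbf C_t(x)\preceq\lambda_{sup}\mathbf I$, where $\lambda_{inf}>0$.

**Assumption 2 (Continuity).** The functions $\boldsymbol\mu_t$ and $\mathbf C_t$ are Lipschitz on $\mathcal Z$, uniformly in $t$.

We call $(\boldsymbol\mu_t,\mathbf C_t)$ the *sensor*, and write $k_t(x,\cdot)$ for the density of $\mathcal N(\boldsymbol\mu_t(x),\mathbf C_t(x))$. The sensor is *nonconstant* if this density depends on $x$. For a time invariant sensor we drop the subscript $t$.

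### 2.2 Exact & Approximate Filters

Let $\mathcal L^{\mathtt A}$ be the law of $X^{\mathtt A}$. Written out, the approximate filtering operator of [1] is
$$\mathcal E^{\mathtt A}(X_t|\mathscr Y_t)=\frac{\int x_t\prod_{i\le t}k_i(x_i,\mathbf y_i)\,\mathcal L^{\mathtt A}(\mathrm dx)}{\int\prod_{i\le t}k_i(x_i,\mathbf y_i)\,\mathcal L^{\mathtt A}(\mathrm dx)}.\tag{1}$$
The same formula with the law of $X$ gives $\widehat X_t=\mathbb E\{X_t|\mathscr Y_t\}$. Put
$$e_t=\mathcal E^{\mathtt A}(X_t|\mathscr Y_t)-\widehat X_t,\qquad d_t=\|X_t-X_t^{\mathtt A}\|.$$
By orthogonality, $\mathbb E\|e_t\|^2$ is the amount by which the mean squared error of (1) exceeds the MMSE. Since (1) depends only on $\mathcal L^{\mathtt A}$, any coupling of $X$ and $X^{\mathtt A}$ may be used to compute $d_t$.

### 2.3 Identifiability & the Amplification Factor

For densities $p,p'$, let $H^2(p,p')=\int(\sqrt p-\sqrt{p'})^2$, and let $\mathrm{KL}$ denote relative entropy. The quantity $1-H^2/2$ is multiplicative over products, and
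$$H^2\le\mathrm{KL},\qquad H^2\le\int\frac{(p-p')^2}{p+p'}\le2H^2,\qquad H^2\le\|p-p'\|_1\le2H.\tag{2}$$
For $0\le f\le\Delta^2$, we also have
$$\int fp\le2\int fp'+2\Delta^2H^2,\qquad\int_{\{p'/p\notin[1/2,2]\}}p\le12H^2.\tag{3}$$
These follow from $p\le2p'+2(\sqrt p-\sqrt{p'})^2$ and $(1-2^{-1/2})^2>1/12$, respectively.

For a finite signed measure $\nu$ on $\mathcal Z$, let $K_t\nu(y)=\int k_t(x,y)\nu(\mathrm dx)$. For a probability measure $G$, the posterior mean after one observation is $m_t[G]=K_t(xG)/K_tG$. It lies in the convex hull of $\mathcal Z$. Define
$$r_t(G,G')=\int\|m_t[G]-m_t[G']\|^2K_tG,\qquad h_t(G,G')=H(K_tG,K_tG').$$

**Definition 1 (Amplification Factor).** For $s>0$, let
$$\Psi(s)=1+\sup_t\sup_{G,G'}\frac{r_t(G,G')}{1/s+h_t^2(G,G')},\tag{4}$$
where $G,G'$ range over the probability measures on $\mathcal Z$.

Thus $\Psi(s)$ is large if two priors lead to different estimates but are hard to distinguish from $s$ observations. The function $\Psi$ is nondecreasing, and $1\le\Psi(s)\le1+\Delta^2s$.

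**Definition 2 (Identifiability).** A sensor is *identifiable* if $KG=KG'$ implies $G=G'$. A time varying model is identifiable if every sensor in the uniform closure of $\{(\boldsymbol\mu_t,\mathbf C_t):t\ge0\}$ is identifiable.

## 3 Problem Formulation & Statement of Main Results

We ask how large the excess error of (1) can be, given only the horizon and the accuracy of the approximation.

Our lower bounds use the example of [1]. If $\mathcal Z$ is a cube, partition each side into $\mathtt A$ equal intervals, and let $q_{\mathtt A}$ map each of the resulting cells to its center. The *marginal quantization* $X_t^{\mathtt A}=q_{\mathtt A}(X_t)$ satisfies $d_t\le\Delta/\mathtt A$.

**Theorem 1 (Sharp Error on Every Horizon).** *Let Assumptions 1 and 2 hold.*

*(a) For all $n\ge1$ and $\varepsilon>0$, if $\frac1n\sum_t\mathbb Ed_t^2\le\varepsilon^2$, then*
$$\frac1n\sum_t\mathbb E\|e_t\|^2\le C\varepsilon^2\,\Psi(n\wedge\varepsilon^{-2}).\tag{5}$$

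*(b) Let $\mathcal Z$ be a cube, and let the sensor be time invariant and nonconstant. Given $n,\mathtt A\ge1$, put $\varepsilon=\Delta/\mathtt A$. There is a law $\mathcal L$ such that, for any Borel estimators $F_t(\mathbf y_0,\dots,\mathbf y_t)$, some state process with $(q_{\mathtt A}(X_t))_{t<n}\sim\mathcal L$ satisfies*
$$\frac1n\sum_t\mathbb E\|F_t-\widehat X_t\|^2\ge c\,\varepsilon^2\,\Psi(n\wedge\varepsilon^{-2}).\tag{6}$$
*In particular, (6) applies to the filter (1) built from $\mathcal L$.*

*Remark 1.* Part (a) contains [1, Theorem 3]. Either hypothesis of that theorem gives convergence in probability, so $\mathbb Ed_t^2\to0$ and hence $\mathbb E\|e_t\|^2\to0$ for $t\le T$. The derivative of (1) in $\mathbf y_i$ is the posterior covariance of $x_t$ and $\nabla_y\log k_i(x_i,\mathbf y_i)$. Therefore $e_t$ is Lipschitz on bounded sets of observations, uniformly in $\mathtt A$. Since the observations have a positive continuous density, $e_t\to0$ uniformly on every such set. The event in [1] is defined by a bound on $\max_{t\le T}\|\mathbf y_t\|$, so its conclusion follows. By the freedom of coupling, convergence in law of $(X_t^{\mathtt A})_{t\le T}$ is enough. ∎

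The right side of (5) stops growing once $n\ge\varepsilon^{-2}$. This allows the supremum over horizons to be taken before the limit in $\mathtt A$.

**Theorem 2 (The Infinite Horizon).** *Let Assumptions 1 and 2 hold.*

*(a) Suppose that the model is identifiable. If $\sup_t\mathbb Ed_t^2\to0$ as $\mathtt A\to\infty$, then*
$$\lim_{\mathtt A\to\infty}\sup_{n\ge1}\frac1n\sum_t\mathbb E\|e_t\|^2=0.\tag{7}$$
*Suppose further that $\sup_td_t\le\varepsilon_{\mathtt A}$ almost surely, where $\varepsilon_{\mathtt A}>0$ and $\varepsilon_{\mathtt A}\log\mathtt A\to0$, as for marginal quantization. Then, for every $\eta\in(0,1)$, there is an event $\widehat\Omega$ of probability at least $1-\eta$ such that*
$$\lim_{\mathtt A\to\infty}\sup_{n\ge1}\sup_{\omega\in\widehat\Omega}\frac1n\sum_t\|e_t(\omega)\|^2=0.\tag{8}$$

*(b) In the setting of Theorem 1(b), suppose that the sensor is not identifiable. Then there is one state process whose marginal quantizations satisfy $\sup_n\frac1n\sum_t\mathbb E\|e_t\|^2\ge c$ for all $\mathtt A$. Thus (7) fails, and so does (8) for small $\eta$.*

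*(c) In the setting of Theorem 1(b), whether or not the sensor is identifiable, there is one state process whose marginal quantizations satisfy $\sup_{t\ge0}\mathbb E\|e_t\|^2\ge c$ for all $\mathtt A\ge2$.*

Part (c) shows that the time average in (7) and (8) cannot be replaced by a supremum over time.

We next evaluate $\Psi$. For large $s$, let $\mathsf L(s)=\log s/\log\log s$.

**Theorem 3 (Explicit Orders).** *The following orders are exact as $s\to\infty$ and $\varepsilon\to0$. In (i)–(iii), $M=N=1$.*

| | Sensor | $\Psi(s)$ | Worst case error over all horizons |
|---|---|---|---|
| (i) | $\mathcal N(0,x)$, $x\in[a,b]$, $a>0$ | $1$ | $\varepsilon^2$ |
| (ii) | $\mathcal N(x,1)$, $x\in[-1,1]$ | $\mathsf L(s)$ | $\varepsilon^2\,\mathsf L(1/\varepsilon)$ |
| (iii) | $\mathcal N(\max\{x,2x\},1)$, $x\in[-1,1]$ | $s/\mathsf L(s)^2$ | $1/\mathsf L(1/\varepsilon)^2$ |
| (iv) | nonconstant and not identifiable, on a cube | $s$ | $1$ |

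*The upper bound in (iii) holds in all dimensions, for every time invariant sensor with constant covariance and bi-Lipschitz mean.*

For the linear sensor, the worst case error thus grows like $\varepsilon^2\log n/\log\log n$ until $n$ reaches $\varepsilon^{-2}$, and then keeps the same order. Row (iii) shows that a Lipschitz inverse of the observation function does not secure any polynomial rate on the infinite horizon.

**Theorem 4 (Affine Sensors).** *Let $\mathcal Z$ be a cube, and let*
$$\boldsymbol\mu(x)=\mathbf a_0+\sum_{j=1}^Mx_j\mathbf a_j,\qquad\mathbf C(x)=\mathbf R_0+\sum_{j=1}^Mx_j\mathbf R_j$$
*satisfy Assumption 1. Let $\mathbf J(\zeta)$ be the $N\times M$ matrix with columns $\mathbf a_j+\mathbf R_j\zeta$, $1\le j\le M$. The sensor is identifiable if and only if $\mathbf J(\zeta)$ has rank $M$ for some $\zeta\in\mathbb R^N$. In that case, for every $n$, the condition $\frac1n\sum_t\mathbb Ed_t^2\le\varepsilon^2\le1/4$ implies*
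$$\frac1n\sum_t\mathbb E\|e_t\|\le C\varepsilon\log^{M+N}(1/\varepsilon).\tag{9}$$

As an example, take $N$ receivers with $\boldsymbol\mu(x)=x_1\mathbf a$ and $\mathbf C(x)=\sigma^2\mathbf I+x_2\mathbf R$, where $\mathbf a\ne0$ and $\mathbf R\succ0$. Here $x_1$ is the path loss exponent and $x_2$ is the shadowing power. The matrix $[\mathbf a,\mathbf R\zeta]$ has rank two for some $\zeta$ exactly when $N\ge2$. For $N=1$, Theorem 2(b) applies, although distinct states give distinct observation laws.

*Remark 2.* The lower bounds are worst case statements over arbitrary state processes, and our examples need not be Markov. They are discrete, whereas [1] assumes that the states have densities. To obtain densities, replace each state by an independently drawn uniform point of its own cell within distance $\delta$. The quantized law is unchanged. On a finite horizon, the error of (1) converges to its original value as $\delta\to0$, by dominated convergence. In Theorem 2, this can be done separately on each segment of the construction. ∎

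## 4 Proofs of Theorems 1 & 2

### 4.1 Two Basic Lemmata

Assumption 1 gives $k_t(x,y)\le Ce^{-c\|y\|^2}$ everywhere, and $k_t(x,y)\ge c$ for $\|y\|\le1$.

**Lemma 1.** *There are constants $\theta,\kappa>0$ such that, for all $t,x,x'$,*
$$\log\int k_t(x,y)^{1+\theta}k_t(x',y)^{-\theta}\,\mathrm dy\le\theta\kappa\|x-x'\|^2.\tag{10}$$
*Consequently, $\mathrm{KL}(k_t(x,\cdot)\,\|\,k_t(x',\cdot))\le\kappa\|x-x'\|^2$. Moreover,*
$$|\log k_t(x,y)-\log k_t(x',y)|\le C(1+\|y\|^2)\|x-x'\|.\tag{11}$$

*Proof.* The pairs (mean, covariance) allowed by Assumption 1 form a compact convex set $\mathcal D$. Take $\theta=\lambda_{inf}/(2\lambda_{sup})$. Any two allowed covariances satisfy
$$(1+\theta)\mathbf S^{-1}-\theta\mathbf S'^{-1}\succeq\mathbf I/(2\lambda_{sup}).$$
Hence the left side of (10) is a smooth function of the two Gaussian parameters on a neighborhood of $\mathcal D\times\mathcal D$. It is nonnegative by Jensen's inequality and vanishes on the diagonal, so its gradient also vanishes there. Taylor's theorem and Assumption 2 give (10). Jensen's inequality then gives the entropy bound, and the mean value theorem on $\mathcal D$ gives (11). ∎

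**Lemma 2.** *If the model is identifiable, then $\Psi(s)/s\to0$ as $s\to\infty$. If a time invariant sensor is not identifiable, then $\Psi(s)\ge cs$.*

*Proof.* The closure of the family of sensors is compact, by the Arzelà–Ascoli theorem. The probability measures on $\mathcal Z$ are weakly compact. By dominated convergence, $r$ and $h$ are jointly continuous in the sensor and the two priors. Under identifiability, $h$ is positive on the compact set $\{r\ge\eta\}$, for each $\eta>0$. Hence $r\le\eta+C_\eta h^2$, and $\Psi(s)\le1+\eta s+C_\eta$. This proves the first claim.

For the second, suppose that $h(G,G')=0$ always implies $r(G,G')=0$. A signed measure with $K\nu=0$ has total mass zero, so it is a multiple of some $G-G'$. It follows that
$$K\nu=0\quad\Longrightarrow\quad K(x_j\nu)=0,\quad j=1,\dots,M.\tag{12}$$
Iterating (12) and integrating in $y$, we see that such a $\nu$ annihilates every polynomial. Thus $\nu=0$, and the sensor is identifiable. A sensor that is not identifiable therefore has a pair with $h=0<r$, and (4) gives $\Psi(s)\ge rs$. ∎

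### 4.2 Preliminary Results

Fix $n$ and $\mathtt A$, and write $\Theta=(X_t,X_t^{\mathtt A})_{t<n}$. We regard $\mathcal P$ as the law of $(\Theta,\mathbf y_0,\dots,\mathbf y_{n-1})$. Define an equivalent measure $\mathcal Q$ by
$$\frac{\mathrm d\mathcal Q}{\mathrm d\mathcal P}=\Gamma=\prod_{t<n}\frac{k_t(X_t^{\mathtt A},\mathbf y_t)}{k_t(X_t,\mathbf y_t)}.$$
Under $\mathcal Q$, the law of $\Theta$ is unchanged and the observations are generated by $X^{\mathtt A}$. If $\sum_t\mathbb Ed_t^2\le D$, then Lemma 1 gives
$$\mathrm{KL}(\mathcal P\|\mathcal Q)\le\kappa D.\tag{13}$$

Let $G_t=\mathcal P(X_t\in\cdot\,|\mathscr Y_{t-1})$ and $G_t^{\mathtt A}=\mathcal Q(X_t^{\mathtt A}\in\cdot\,|\mathscr Y_{t-1})$. The conditional densities of $\mathbf y_t$ given $\mathscr Y_{t-1}$ under the two measures are $K_tG_t$ and $K_tG_t^{\mathtt A}$. Put $\mathsf r_t=r_t(G_t,G_t^{\mathtt A})$ and $\mathsf h_t=h_t(G_t,G_t^{\mathtt A})$. Bayes' formula and (4) give, for every $s>0$,
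$$e_t=\big(m_t[G_t^{\mathtt A}]-m_t[G_t]\big)(\mathbf y_t),\qquad\mathbb E\{\|e_t\|^2|\mathscr Y_{t-1}\}=\mathsf r_t\le\Psi(s)(1/s+\mathsf h_t^2).\tag{14}$$

**Lemma 3 (Entropy Bound).** *If $\sum_t\mathbb Ed_t^2\le D$, then $\sum_t\mathbb E\mathsf h_t^2\le\kappa D$. For any events $\mathcal B_t\in\mathscr Y_{t-1}$ and any $s>0$,*
$$\sum_t\mathbb E\{\|e_t\|^2\mathbf 1_{\mathcal B_t}\}\le\Psi(s)\Big(\frac1s\sum_t\mathcal P(\mathcal B_t)+\kappa D\Big).$$

*Proof.* By (2) and the chain rule, $\sum_t\mathbb E\mathsf h_t^2$ is at most the relative entropy between the two laws of the observations. By data processing and (13), this is at most $\kappa D$. Now apply (14). ∎

**Lemma 4 (Pathwise Bound).** *Suppose that $d_t\le\varepsilon$ almost surely for all $t$. Let $\tau>0$ and $v=\varepsilon^2+\tau/n$. With probability at least $1-4e^{-\tau}$,*
$$\frac1n\sum_t\|e_t\|^2\le Cv\,\Psi(1/v).\tag{15}$$

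*Proof.* Let
$$\overline\Gamma=\mathbb E\{\Gamma|\mathscr Y_{n-1}\}=\prod_{t<n}\frac{K_tG_t^{\mathtt A}(\mathbf y_t)}{K_tG_t(\mathbf y_t)}.$$
Each of the following four variables has mean at most one:
$$\overline\Gamma^{1/2}e^{\frac12\sum_t\mathsf h_t^2},\qquad\Gamma/\overline\Gamma,\qquad\Gamma^{-\theta}e^{-\theta\kappa n\varepsilon^2},\qquad e^{\Delta^{-2}\sum_t(\|e_t\|^2-2\mathsf r_t)}.$$
For the first, condition successively on $\mathscr Y_{t-1}$ and use $1-\mathsf h_t^2/2\le e^{-\mathsf h_t^2/2}$. For the second, condition on $\mathscr Y_{n-1}$. For the third, condition on $\Theta$ and use (10). For the fourth, condition successively and use $e^z\le1+2z$ on $[0,1]$.

By Markov's inequality, all four are at most $e^\tau$ with probability at least $1-4e^{-\tau}$. On that event,
$$\sum_t\mathsf h_t^2\le2\tau-\log\overline\Gamma\le3\tau-\log\Gamma\le(3+1/\theta)\tau+\kappa n\varepsilon^2,$$
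and $\sum_t\|e_t\|^2\le\Delta^2\tau+2\sum_t\mathsf r_t$. Apply (14) with $s=1/v$. ∎

### 4.3 The Key Lemma

Lemma 3 will give (5) with $\Psi(\varepsilon^{-2})$. To obtain $\Psi(n)$, we place the two models on one probability space.

Under a measure $\mathcal R$, let $S$ be a uniform random sign. Given $S=1$, draw $(\Theta,\mathbf y)$ from $\mathcal P$ and set $\xi_t=X_t$. Given $S=-1$, draw it from $\mathcal Q$ and set $\xi_t=X_t^{\mathtt A}$. Let $\mathscr H_t=\sigma\{\Theta\}\vee\mathscr Y_t$. Given $S$ and $\mathscr H_{t-1}$, the observation $\mathbf y_t$ has density $k_t(\xi_t,\cdot)$.

For a bounded real random variable $V$, write
$$\mathrm{Cov}_t(V)=\mathbb E_{\mathcal R}\{\xi_tV|\mathscr Y_t\}-\mathbb E_{\mathcal R}\{\xi_t|\mathscr Y_t\}\,\mathbb E_{\mathcal R}\{V|\mathscr Y_t\}.$$

**Lemma 5 (Accumulated Covariance).** *Let $(V_t)_{-1\le t<n}$ be a bounded nonnegative $\{\mathscr H_t\}$-submartingale under $\mathcal R$. Then*
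$$\sum_t\mathbb E_{\mathcal R}\|\mathrm{Cov}_t(V_{t-1})\|^2\le(10+8\Delta^2)\,\Psi(n)\,\mathbb E_{\mathcal R}V_{n-1}^2.$$

*Proof.* All expectations in this proof are under $\mathcal R$. Put
$$v=\mathbb EV_{n-1}^2,\qquad\alpha_t=\mathbb E\{V_t|\mathscr Y_t\},\qquad\beta_t=\mathbb E\{V_{t-1}|\mathscr Y_t\}.$$
Since $\mathbb E\{V_{t-1}(V_t-V_{t-1})\}\ge0$, telescoping gives $\sum_t\mathbb E(V_t-V_{t-1})^2\le v$. The process $\alpha_t$ is a nonnegative $\{\mathscr Y_t\}$-submartingale with $\mathbb E\alpha_t^2\le v$, so its increments obey the same bound. Jensen's inequality gives $\sum_t\mathbb E(\alpha_t-\beta_t)^2\le v$. Therefore
$$\sum_t\mathbb E(\beta_t-\alpha_{t-1})^2\le4v.\tag{16}$$

Fix $t$. On $\{\alpha_{t-1}=0\}$ we have $V_{t-1}=0$, and the covariance vanishes. Elsewhere, define the random probability measures
$$G(\cdot)=\mathcal R(\xi_t\in\cdot\,|\mathscr Y_{t-1}),\qquad G'(\cdot)=\frac{\mathbb E\{V_{t-1}\mathbf 1_{\{\xi_t\in\cdot\}}|\mathscr Y_{t-1}\}}{\alpha_{t-1}}.$$
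Because $V_{t-1}$ is $\mathscr H_{t-1}$-measurable, Bayes' formula gives
$$\beta_t=\alpha_{t-1}\frac{K_tG'(\mathbf y_t)}{K_tG(\mathbf y_t)},\qquad\mathrm{Cov}_t(V_{t-1})=\beta_t\,\big(m_t[G']-m_t[G]\big)(\mathbf y_t).$$
By the first identity and (2),
$$\alpha_{t-1}^2h_t^2(G,G')\le\alpha_{t-1}^2\int\frac{(K_tG'-K_tG)^2}{K_tG}=\mathbb E\{(\beta_t-\alpha_{t-1})^2|\mathscr Y_{t-1}\}.$$
By the second identity and (4),
$$\begin{aligned}\mathbb E\|\mathrm{Cov}_t(V_{t-1})\|^2&\le2\,\mathbb E\{\alpha_{t-1}^2r_t(G,G')\}+2\Delta^2\,\mathbb E(\beta_t-\alpha_{t-1})^2\\&\le\frac{2\Psi(n)v}{n}+2\big(\Psi(n)+\Delta^2\big)\mathbb E(\beta_t-\alpha_{t-1})^2.\end{aligned}$$
Sum over $t$, and use (16) and $\Psi\ge1$. ∎

### 4.4 Finishing the Proof of Theorem 1(a)

Let $D=n\varepsilon^2$. Lemma 3, with $\mathcal B_t=\Omega$ and $s=\varepsilon^{-2}$, gives
$$\sum_t\mathbb E\|e_t\|^2\le(1+\kappa)D\,\Psi(\varepsilon^{-2}).$$
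It remains to bound the same sum by $CD\,\Psi(n)$.

Consider the martingales $U_t=\mathbb E_{\mathcal R}\{S|\mathscr H_t\}$ and $\overline S_t=\mathbb E_{\mathcal R}\{S|\mathscr Y_t\}$. We have $U_{n-1}=(1-\Gamma)/(1+\Gamma)$, so (2) and (13) give
$$\mathbb E_{\mathcal R}\overline S_t^2\le\mathbb E_{\mathcal R}U_{n-1}^2\le H^2(\mathcal P,\mathcal Q)\le\kappa D.\tag{17}$$
Decompose
$$S=(S-U_t)+(U_t-U_{t-1})+U_{t-1}^+-U_{t-1}^-.$$
Since $X_t$ is $\mathscr H_t$-measurable,
$$\mathrm{Cov}_t(S-U_t)=\mathbb E_{\mathcal R}\{(\xi_t-X_t)(S-U_t)|\mathscr Y_t\}.$$
The second moments of these terms sum to at most $4D$. By (17), those of $\mathrm{Cov}_t(U_t-U_{t-1})$ sum to at most $\Delta^2\kappa D$. Lemma 5 applies to the submartingales $U^+$ and $U^-$. Altogether,
$$\sum_t\mathbb E_{\mathcal R}\|\mathrm{Cov}_t(S)\|^2\le CD\,\Psi(n).\tag{18}$$

Given $\mathscr Y_t$ and $S$, the mean of $\xi_t$ is the exact filter if $S=1$, and the approximate filter if $S=-1$. Hence
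$$\mathrm{Cov}_t(S)=-\tfrac12\big(1-\overline S_t^2\big)e_t.$$
Let $\mathcal B_t=\{|\overline S_{t-1}|>1/4\}$. Outside $\mathcal B_t$, either $|\overline S_t|\le1/2$ or $|\overline S_t-\overline S_{t-1}|>1/4$. Thus
$$\|e_t\|^2\le\tfrac{64}9\|\mathrm{Cov}_t(S)\|^2+16\Delta^2(\overline S_t-\overline S_{t-1})^2+\|e_t\|^2\mathbf 1_{\mathcal B_t}.$$

Take expectations under $\mathcal P$ and sum over $t$, noting that $\mathcal P\le2\mathcal R$ on $\mathscr H_{n-1}$. The first two terms contribute at most $CD\,\Psi(n)$, by (18) and (17). Also $\mathcal P(\mathcal B_t)\le32\kappa D$, by (17). Lemma 3 with $s=n$ therefore bounds the last contribution by $33\kappa D\,\Psi(n)$. ∎

### 4.5 Proof of Theorem 1(b)

The construction hides a bit inside one quantization cell, and then uses this bit to select the law of the subsequent states. Put $s=n\wedge\varepsilon^{-2}$.

*Step 1: Two points in one cell.* Fix two states whose observation densities are at Hellinger distance $h_*>0$. The segment joining them meets at most $M\mathtt A$ cells, each in a subsegment. By the triangle inequality and continuity, one cell contains points $z_0,z_1$ with
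$$H\big(k(z_0,\cdot),k(z_1,\cdot)\big)\ge\frac{h_*}{2M\mathtt A}=c\,\varepsilon.\tag{19}$$
Lemma 1 then gives $\|z_0-z_1\|\ge c\varepsilon$.

*Step 2: Randomization.* We will construct finitely many state processes, indexed by $\sigma$, with the same quantized law $\mathcal L$. Draw $\sigma$ uniformly, and put
$$J_t=\mathbb E\big\|\mathbb E\{X_t|\mathscr Y_t,\sigma\}-\mathbb E\{X_t|\mathscr Y_t\}\big\|^2.$$
The exact filter of process $\sigma$ is $\mathbb E\{X_t|\mathscr Y_t,\sigma\}$. By orthogonal projection, its mean square distance from any $\mathscr Y_t$-measurable $F_t$, averaged over $\sigma$, is at least $J_t$. It therefore suffices to prove
$$\sum_tJ_t\ge c\,n\varepsilon^2\Psi(s).\tag{20}$$

First take $X_t=z_{\sigma_t}$, with $\sigma\in\{0,1\}^n$. Then
$$J_t=\frac{\|z_0-z_1\|^2}2\int\frac{k(z_0,y)k(z_1,y)}{k(z_0,y)+k(z_1,y)}\,\mathrm dy\ge c\varepsilon^2.$$
This proves (20) when $\Psi(s)\le C_0$, for any fixed $C_0$. From now on assume $\Psi(s)>C_0$, with $C_0$ sufficiently large. Since $\Psi(s)\le1+\Delta^2s$, we may assume $s\ge2$.

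*Step 3: A difficult pair on the grid.* Choose $G,G'$ such that
$$r(G,G')\ge\tfrac12\Psi(s)\rho,\qquad\text{where }\rho=1/s+h^2(G,G')\ge\varepsilon^2.$$
Let $G_0,G_1$ be their images under $q_{\mathtt A}$, and let $g_i=KG_i$. By Lemma 1 and data processing, $h^2(G,G_0)$ and $h^2(G',G_1)$ are at most $\kappa\varepsilon^2$. Thus
$$H^2(g_0,g_1)\le C_1\rho$$
for a constant $C_1\ge1$.

Part (a), with $n=1$, bounds $r(G,G_0)$ and $r(G',G_1)$ by $C\varepsilon^2$. Insert $m[G_0]$ and $m[G_1]$ between $m[G]$ and $m[G']$, and change the weights using the first inequality in (3). This gives
$$r(G,G')\le6\,r(G_0,G_1)+C\rho.$$
Let $E=\{1/2\le g_1/g_0\le2\}$. The second inequality in (3) now gives, for large $C_0$,
$$\int_E\|m[G_0]-m[G_1]\|^2g_0\ge\Big(\frac{\Psi(s)}{12}-C\Big)\rho\ge\frac{\Psi(s)\rho}{24}.\tag{21}$$

*Step 4: The state processes.* Let $\ell=\lfloor s/2\rfloor\ge s/4$. Divide the horizon into blocks of length $2\ell$. There are at least $n/(2s)$ complete blocks. Keep the state at a fixed grid point during any remainder.

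Each block has its own coordinate of $\sigma$, which we denote by $\sigma_*\in\{0,1\}$, and its own independent fair bit $B$. The first $\ell$ states equal $z_{B\oplus\sigma_*}$, where $\oplus$ is addition modulo two. Given $B$, the last $\ell$ states are independent with law $G_B$. Different blocks are independent. Since $z_0$ and $z_1$ share a cell, the quantized law does not depend on $\sigma$.

*Step 5: The error in one block.* Let $p_i$ be the $\ell$-fold product of $k(z_i,\cdot)$. Given $\sigma$, the first half of the block gives a likelihood ratio $R=(p_1/p_0)^{\pm1}$ for $B=1$ against $B=0$. Without $\sigma$, its observations are independent of $B$ and of the second half, because $B\oplus\sigma_*$ is independent of $B$.

Let $t$ be the $j$th time in the second half. Let $\Lambda_j$ be the product of $g_1/g_0$ over the first $j$ observations of that half. The posterior odds of $B=1$ are $R\Lambda_j$ given $(\mathscr Y_t,\sigma)$, and $\Lambda_j$ given $\mathscr Y_t$. Consequently,
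$$J_t=\mathbb E\left\{\left(\frac{(R-1)\Lambda_j}{(1+R\Lambda_j)(1+\Lambda_j)}\right)^2\big\|(m[G_1]-m[G_0])(\mathbf y_t)\big\|^2\right\}.\tag{22}$$
When $\Lambda_j\in[1/4,4]$, the first factor is at least $\frac1{400}(\frac{R-1}{R+1})^2$. This quantity is unchanged by $R\mapsto1/R$, so it depends only on the observations of the first half. By (2) and (19),
$$\mathbb E\Big(\frac{R-1}{R+1}\Big)^2=\frac12\int\frac{(p_0-p_1)^2}{p_0+p_1}\ge\frac12H^2(p_0,p_1)\ge1-e^{-c\ell\varepsilon^2}.\tag{23}$$
Since $s\varepsilon^2\le1$, the last expression is at least $cs\varepsilon^2$.

Let $\ell'=\lceil1/(24C_1\rho)\rceil$. As $\rho\ge1/s$, we have $\ell'\le\ell$. For $j\le\ell'$, (3) gives
$$\mathcal P\big(\Lambda_{j-1}\notin[1/2,2]\,\big|\,B=0\big)\le12(j-1)H^2(g_0,g_1)\le\tfrac12.$$
Restrict (22) to the event where $B=0$, $\Lambda_{j-1}\in[1/2,2]$ and $\mathbf y_t\in E$. Independence, (21) and (23) yield
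$$J_t\ge c\,s\varepsilon^2\,\Psi(s)\rho.$$
Summing over $\ell'\ge c/\rho$ times in each of at least $n/(2s)$ blocks proves (20). ∎

### 4.6 Proof of Theorem 2

*(a)* By Lemma 2, $v\Psi(1/v)\to0$ as $v\to0$. Hence (7) follows from (5).

For (8), let $W_n=\sum_t(1+\|\mathbf y_t\|^2)$. We have $\|\mathbf y_t\|^2\le2\mu_{sup}^2+2\lambda_{sup}\|\mathbf w_t\|^2$. By the strong law of large numbers, there is $\gamma<\infty$ such that, with probability at least $1-\eta/2$, $W_n\le\gamma n$ for all $n$.

Let $\widehat\Omega$ be the event where this holds and where, for every $n$ and $\mathtt A$, (15) holds with $\varepsilon=\varepsilon_{\mathtt A}$ and
$$\tau=\tau_{n,\mathtt A}=\log\frac{8n(n+1)\mathtt A(\mathtt A+1)}\eta.$$
Lemma 4 and a union bound give $\mathcal P(\widehat\Omega)\ge1-\eta$.

Set $n_{\mathtt A}=(\log(\mathtt A+1)/\varepsilon_{\mathtt A})^{1/2}$. Then $\sup_{n>n_{\mathtt A}}\tau_{n,\mathtt A}/n\to0$, so (15) gives the required convergence for $n>n_{\mathtt A}$.

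For $t<n\le n_{\mathtt A}$, use (11). The conditional laws of $\Theta$ given $\mathscr Y_t$ under $\mathcal P$ and $\mathcal Q$ have a density ratio between $e^{-C\varepsilon_{\mathtt A}W_n}$ and $e^{C\varepsilon_{\mathtt A}W_n}$. Their total variation distance is thus at most $C\varepsilon_{\mathtt A}W_n$. On $\widehat\Omega$,
$$\|e_t\|\le\varepsilon_{\mathtt A}+C\Delta\gamma\,\varepsilon_{\mathtt A}n_{\mathtt A}\longrightarrow0.$$

*(b)* For each $\mathtt A$ and each $n\ge(\mathtt A/\Delta)^2$, Theorem 1(b) and Lemma 2 provide a process of length $n$ on which the filter of resolution $\mathtt A$ has average error at least $c$. Concatenate independent such segments for $\mathtt A=1,2,\dots$, each longer than all preceding segments together. The quantized segments are also independent. By (1), both filters therefore use only the observations of the current segment. At the end of segment $\mathtt A$, the average error at resolution $\mathtt A$ is at least $c/2$.

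If (8) held, the upper limit of the expression in (7) would be at most $\eta\Delta^2$. This is impossible for small $\eta$.

*(c)* For $\mathtt A\ge2$, use one block of Section 4.5 with $\ell=\lceil(\mathtt A/\Delta)^2\rceil$. Take $G_0,G_1$ to be point masses at opposite corners of the grid, which are at least $\Delta/2$ apart. Let $t$ be the first time in the second half of the block.

The event $\{\|\mathbf y_t\|\le1\}$ has probability at least $c$, and $\Lambda_1\in[c,C]$ on it. Thus (22) and (23) give $J_t\ge c$. By Step 2, one of the two processes has $\mathbb E\|e_t\|^2\ge c$. Concatenating independent such blocks over $\mathtt A\ge2$ completes the proof. ∎

## 5 Conclusion

For arbitrary state processes, the worst case cost of filtering with an approximate model is determined by a function of one use of the sensor. This gives the order of the error on every horizon, shows that the filter of [1] is minimax optimal up to constants under marginal quantization, and identifies when the horizon restriction can be removed. The results concern accuracy only. Efficient evaluation of the approximate filter still requires structure in the state process.

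## Appendix: Proofs of Theorems 3 & 4

Throughout, let $\nu=G-G'$, $u=K\nu$, $u_j=K(x_j\nu)$ and $w=KG+KG'$. Abbreviate $m=m[G]$, $m'=m[G']$, $r=r(G,G')$ and $h=h(G,G')$. Direct computation gives
$$(m-m')KG=K(x\nu)-m'u,\qquad(m-m')w=2K(x\nu)-(m+m')u.\tag{24}$$
The second identity is also used in [14].

Let $\varphi$ be the standard Gaussian density, and let $\mathrm{He}_\alpha$ be the monic Hermite polynomials. We use $\int\mathrm{He}_\alpha(y)\varphi(y-z)\,\mathrm dy=z^\alpha$. For a compactly supported signed measure $\pi$ on $\mathbb R$, Hermite expansion gives
$$\int\frac{(\varphi*\pi)^2}\varphi=\sum_{i\ge0}\frac1{i!}\Big(\int z^i\,\mathrm d\pi\Big)^2.\tag{25}$$

### A.1 Proof of Theorem 3

The last column follows from the preceding one and Theorem 1. Row (iv) follows from Lemma 2.

*(i)* Since $x\,\partial_yk=-yk$, we have $u_1(y)=\int_y^\infty zu(z)\,\mathrm dz$. For $0\le y\le z$, we also have $w(z)\le w(y)e^{-(z^2-y^2)/(2b)}$. Hence
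$$\int_y^\infty z\sqrt{w(z)}\,\mathrm dz\le2b\sqrt{w(y)},\qquad\int_0^z\frac{\mathrm dy}{\sqrt{w(y)}}\le\frac{4b}{z\sqrt{w(z)}}.$$
The Cauchy–Schwarz inequality and Fubini's theorem give
$$\int_0^\infty\frac{u_1^2}w\le2b\int_0^\infty\frac1{\sqrt{w(y)}}\int_y^\infty\frac{zu(z)^2}{\sqrt{w(z)}}\,\mathrm dz\,\mathrm dy\le8b^2\int_0^\infty\frac{u^2}w.$$
The functions $u,u_1,w$ are even. Thus (24) and (2) give $r\le Ch^2$, and $\Psi$ is bounded.

*(ii)* Theorem 1 of [14] states that, for this sensor and priors on $[-1,1]$, $r\le Ch^2\mathsf L(1/h)$ for small $h$. When $h$ is bounded away from zero, $r\le Ch^2$ holds trivially. Treating $h\ge1/s$ and $h<1/s$ separately gives $\Psi(s)\le C\mathsf L(s)$.

Sharpness along a sequence of priors is proved in [14, Theorem 2]. We need it at every scale, so we give a direct argument. For $j\ge2$, take
$$\nu=2^{-j}\sum_{i=0}^j(-1)^{j-i}\binom ji\delta_{i/j^2},\qquad G=\tfrac12\delta_0+\nu^+,\qquad G'=\tfrac12\delta_0+\nu^-.$$
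The moments $\nu_i$ vanish for $i<j$, and $\nu_j=2^{-j}j!\,j^{-2j}$. The mean value theorem for finite differences gives $|\nu_{j+i}|\le\nu_j\binom{j+i}ij^{-i}$.

Put $\beta=\nu_j^2/j!\ge j^{-6j}$. Since $\binom{j+i}i\le(j+1)^i\le j^{2i}$, we have $\nu_{j+i}^2/(j+i)!\le\beta/i!$. As $w\ge\varphi$, (25) gives
$$h^2\le\int u^2/w\le e\beta.$$
For $|x|\le1/j$,
$$\int\mathrm{He}_{j-1}^2(y)\varphi(y-x)\,\mathrm dy=(j-1)!\sum_{i=0}^{j-1}\binom{j-1}i\frac{x^{2i}}{i!}\le e\,(j-1)!.$$
Applying Cauchy–Schwarz to $\nu_j=\int\mathrm{He}_{j-1}u_1$ therefore gives $\int u_1^2/w\ge j\beta/(2e)$.

On the other hand, (24) and (3) give $4\int u_1^2/w\le6r+C\beta$. Thus $r\ge cj\beta$ for large $j$. With $j=\lfloor\mathsf L(s)/6\rfloor$ we have $\beta\ge1/s$, and hence $\Psi(s)\ge c\,\mathsf L(s)$.

*(iii), upper bound.* We use a moment comparison argument of the kind developed in [15]. Let $\boldsymbol\mu$ be bi-Lipschitz. After a linear change of the observations, $\mathbf C=\mathbf I$. Let $W$ be the supremum of $\int f\,\mathrm d\nu$ over 1-Lipschitz functions $f$.

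The map $x\mapsto(x-m'(y))k(x,y)$ has Lipschitz constant at most $Ce^{C\|y\|}\varphi(y)$, and $KG(y)\ge ce^{-C\|y\|}\varphi(y)$. So (24) gives $r\le CW^2$.

Let $f$ be 1-Lipschitz and vanish at some point. Extend $f\circ\boldsymbol\mu^{-1}$ to a $C$-Lipschitz function on a cube containing $\boldsymbol\mu(\mathcal Z)$. By Jackson's theorem [16], it is uniformly within $C/j$ of a polynomial of degree at most $j$. This polynomial is bounded by $C$ on the cube. Expanding it in Chebyshev polynomials shows that its monomial coefficients have absolute sum at most $C^j$.

For $|\alpha|\le j$,
$$\Big|\int\boldsymbol\mu^\alpha\,\mathrm d\nu\Big|=\Big|\int\mathrm{He}_\alpha u\Big|\le\Big(2h^2\int\mathrm{He}_\alpha^2w\Big)^{1/2}\le(Cj)^{j/2}h.$$
The last step uses $\mathrm{He}_\alpha(y)=\int(y+\mathrm iz)^\alpha\varphi(z)\,\mathrm dz$ and Gaussian moment bounds. It follows that
$$r\le C/j^2+(Cj)^jh^2.$$
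For $j=\lfloor\mathsf L(s)/2\rfloor$ and large $s$, $(Cj)^j\le\sqrt s$. Hence $\Psi(s)\le1+Cs/j^2+\sqrt s\le Cs/\mathsf L(s)^2$.

*(iii), lower bound.* We use moment matching priors, as in [17]. By Bernstein's theorem, the uniform distance on $[-1,1]$ from $|z|$ to the polynomials of degree at most $j$ is at least $c/j$. By duality, there are probability measures $\pi,\pi'$ on $[-1,1]$ whose first $j$ moments agree, with $\int|z|\,\mathrm d(\pi-\pi')\ge c/j$.

Let $G,G'$ be their images under $\boldsymbol\mu^{-1}(z)=(3z-|z|)/4$. Then $|\int x\,\mathrm d\nu|\ge c/j$. By (2) and (25),
$$h^2\le\|u\|_1\le\Big(\sum_{i>j}4/i!\Big)^{1/2}\le2/\sqrt{j!}.$$
For $j=\lceil3\mathsf L(s)\rceil$ and large $s$, this is at most $1/s$. Integrating the first identity in (24) gives $|\int x\,\mathrm d\nu|\le\sqrt r+\|u\|_1$. Hence $r\ge c/j^2$, and $\Psi(s)\ge sr/2\ge cs/\mathsf L(s)^2$. ∎

### A.2 Proof of Theorem 4

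*Deficient rank.* We use the differential obstruction to identifiability described in [18]; see also [19] for Gaussian location-scale mixtures. Put $p_j(\zeta)=\mathbf a_j^T\zeta+\frac12\zeta^T\mathbf R_j\zeta$. The moment generating function of $k(x,\cdot)$ is $\exp(p_0+\sum_{j\ge1}x_jp_j)$, and the columns of $\mathbf J$ are $\nabla p_1,\dots,\nabla p_M$.

If the rank is less than $M$ everywhere, the Jacobian criterion for algebraic dependence gives a nonzero real polynomial $F$ with $F(p_1,\dots,p_M)\equiv0$. Take a nonzero smooth function $f$ with compact support in the interior of $\mathcal Z$. The signed measure $\nu$ with density $F(-\nabla)f$ is nonzero, as its Fourier transform shows. Integration by parts shows that the moment generating function of $K\nu$ vanishes. Hence $K\nu=0$, and the sensor is not identifiable.

*Full rank.* Integrate the identity $(y-\boldsymbol\mu(x))k+\mathbf C(x)\nabla_yk=0$ against $\nu$. This gives
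$$\mathbf J(-\nabla)(u_1,\dots,u_M)^T=(y-\mathbf a_0+\mathbf R_0\nabla)u.$$
Choose $M$ rows of $\mathbf J$ whose determinant $F$ is a nonzero polynomial, and apply their adjugate. We obtain
$$F(-\nabla)u_j=\mathcal T_ju,\tag{26}$$
where $\mathcal T_j$ is a differential operator of order at most $M$, with coefficients affine in $y$. If $u=0$, the Fourier transform of (26) gives $u_j=0$. So (12) holds, and the sensor is identifiable.

For the rate, we use Hörmander's inequality [20]. If $d=\deg F\le M$ and $f$ is smooth and supported in a ball of radius $\rho$, then
$$\|f\|_2\le C\rho^d\|F(-\nabla)f\|_2.\tag{27}$$
To check the dependence on $\rho$, rotate so that the coefficient of $\zeta_1^d$ is nonzero. Take the Fourier transform in the other variables, and factor the resulting ordinary differential operator. Each factor satisfies $\|f\|_2\le2\rho\|f'-zf\|_2$, for any $z\in\mathbb C$. This follows by solving for $f$ from the left endpoint if $\operatorname{Re}z\le0$, and from the right endpoint otherwise.

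Let $\rho=C_2\sqrt{\log(1/\varepsilon)}\ge1$, with $C_2$ a sufficiently large constant. The functions $u,u_j$, and their derivatives of order at most $M$, are bounded by $Ce^{-c\|y\|^2}$. Also $|\widehat u(\zeta)|\le\min\{\|u\|_1,2e^{-c\|\zeta\|^2}\}$. Splitting the Plancherel integral at $\|\zeta\|=\rho$ gives
$$\|\partial^\alpha u\|_2\le C\rho^{M+N/2}\|u\|_1+C\varepsilon,\qquad|\alpha|\le M.$$

Let $\chi$ be a smooth cutoff, with derivatives bounded uniformly in $\rho$, equal to one for $\|y\|\le\rho$ and to zero for $\|y\|\ge2\rho$. Apply (27) to $\chi u_j$. The terms containing derivatives of $\chi$ have norm at most $C\varepsilon$. By (26),
$$\begin{aligned}\|u_j\|_1&\le C\rho^{N/2}\|\chi u_j\|_2+C\varepsilon\\&\le C\rho^{M+N/2}\big(\|\chi\mathcal T_ju\|_2+\varepsilon\big)\le C\rho^{2M+N+1}\big(\|u\|_1+\varepsilon\big).\end{aligned}$$
Together with (24) and (2), this yields
$$\int\|m-m'\|\,KG\le C(h+\varepsilon)\log^{M+N}(1/\varepsilon).$$
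Apply this to $(G_t,G_t^{\mathtt A})$, conditionally on $\mathscr Y_{t-1}$. Lemma 3 gives $\frac1n\sum_t\mathbb E\mathsf h_t\le\sqrt\kappa\,\varepsilon$, and (9) follows. ∎
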